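# Sharp Order Barriers for Gaussian Approximations of Stochastic Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic normalizing flow replaces each coordinate of Brownian motion by a linear combination of $n$ Gaussian latent variables. The usual expansions leave a bias of order $1/n$. We show that one universal expansion gives error $O(n^{-3})$ in the marginal density and its parameter gradients, whenever the coefficients and the initial density are smooth and bounded with bounded derivatives. The exponent is optimal: for one fixed model, every centered Gaussian expansion with $n$ terms misses the log-density at a fixed point by at least $cn^{-3}$. If the drift may also be run backwards in time, repeating a fixed Gaussian step attains $O(n^{-4})$, and with five or more Brownian motions no repeated Gaussian step has higher weak order. This determines when the moment equations of Ninomiya and Ninomiya are solvable in all dimensions: up to degree five with nonnegative time steps, and up to degree nine in general.

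## 1 Introduction

*Stochastic normalizing flows* (Hodgkinson et al., 2020) make a stochastic differential equation (SDE) accessible to software written for neural ODEs. Each coordinate of the Brownian motion is replaced by a finite expansion $\sum_{k\le n}\omega_kv_k(t)$ in standard normal latent variables. Given these variables, the model is a continuous normalizing flow (Chen et al., 2018), and averaging its density over them approximates the density of the SDE. Hodgkinson et al. use piecewise linear and Karhunen–Loève expansions, supported by a pathwise convergence theorem without a rate, and they train with four to ten terms.

With so few terms, the rate matters. Both expansions lose variance: $\int_0^1(t-\sum_kv_k(t)^2)\,dt$ equals $1/(6n)$ for the first and $\sum_{k\ge n}(k\pi)^{-2}$ for the second. Thus even the mean of $\int_0^1B_t^2\,dt$ is wrong at order $1/n$. However, the marginal density depends only on the law of the expansion, which need not be a projection of Brownian motion. We ask how much can be gained by choosing the functions $v_k$ freely.

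Existing lower bounds address other questions. They concern pathwise error (Clark and Cameron, 1980), linear interpolation (Abi Jaber et al., 2026), or estimation from grid data over a class of processes (Huber, 2026). Cubature on Wiener space attains every weak order (Lyons and Victoir, 2004), and third-order formulas are available in every dimension (Shinozaki, 2017; Ferrucci et al., 2024). These methods use non-Gaussian paths or Lie brackets of the coefficients.

The closest work is that of Ninomiya and Ninomiya (2009). They wrote down the equations under which a piecewise linear Gaussian path, with time steps of either sign, matches Brownian iterated moments up to a given degree. They solved these at degree five, which gives weak order two, and reported that three pieces cannot reach degree seven. We know of no Gaussian expansion of higher order for general SDEs. Predescu (2004) constructed Gaussian approximations of orders three and four for Feynman–Kac integrals with a scalar potential, which involve only a small part of the moment conditions.

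### Contributions

1. We prove a lower bound $cn^{-3}$ for the log-density of one fixed model. It holds for **every** centered Gaussian expansion with $n$ terms, including one tuned to the model. A corresponding bound for a linear SDE holds for any latent law with finite variance that is used independently in each coordinate (Theorem 1).
2. We show that the rate $n^{-3}$ is attained for all smooth bounded models, with no commutativity or ellipticity assumption (Theorem 2).
3. We show that negative time steps raise the best order of a repeated Gaussian step to exactly four, when there are at least five Brownian motions. This settles the solvability of the Ninomiya–Ninomiya equations in those dimensions (Theorem 3).

The use of a sign-definite error term to obtain a barrier goes back to work on splitting methods (Sheng, 1989; Suzuki, 1991). Our results concern densities averaged over the latent variables, and our constructions are existence proofs. After reviewing background in §2, we treat forward time in §3 and reversible time in §4.

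## 2 Background Review

### 2.1 Gaussian drivers

Consider the Stratonovich equation
$$dZ_t=f_0(Z_t,t,\theta)\,dt+\sum_{i=1}^mf_i(Z_t,t,\theta)\circ dB^i_t,\qquad Z_0\sim p_0(\cdot,\theta),$$
and let $p$ be the density of $Z_1$. We call the model *regular* if the $f_i$ and $p_0$ are smooth and bounded, with bounded derivatives of all orders in all variables. The coefficients are taken to be defined for all $t\in\mathbb R$.

A *Gaussian driver of rank $n$* is a path $X=(X^0,\dots,X^m)$ of the form
$$X^0_t=A(t),\qquad X^i_t=\langle\omega^i,v(t)\rangle\quad(1\le i\le m).\tag{1}$$
Here $\omega^1,\dots,\omega^m$ are independent $\mathcal N(0,I_n)$ vectors. The functions $v:[0,1]\to\mathbb R^n$ and $A:[0,1]\to\mathbb R$ are deterministic and absolutely continuous, with $v(0)=0$, $A(0)=0$ and $A(1)=1$. We call $A$ the *clock*. It is *forward* if it is nondecreasing, and *standard* if $A(t)=t$, as in Hodgkinson et al. (2020).

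Let $p^X$ be the density at time one, averaged over $\omega$, of the solution of
$$dZ=\sum_{i=0}^mf_i(Z,A,\theta)\,dX^i,\qquad Z_0\sim p_0.$$
The *repetition* $X^{(N)}$ concatenates $N$ independent copies of $X$, with $X^0$ scaled by $N^{-1}$ and the other coordinates by $N^{-1/2}$. It has rank $Nn$.

### 2.2 Signatures

For a word $w=i_1\cdots i_k$ in the letters $0,\dots,m$, put
$$S^w(X)=\int_{t_1<\dots<t_k}dX^{i_1}_{t_1}\cdots dX^{i_k}_{t_k}.$$
The *weight* $\|w\|$ is the length of $w$ plus its number of zeros. The signature is the series $S(X)=\sum_wS^w(X)e_{i_1}\cdots e_{i_k}$ in noncommuting variables. We use four standard facts (Reutenauer, 1993; Lyons and Victoir, 2004; Friz and Victoir, 2010, Chapter 7).

- Signatures multiply under concatenation. Their truncations solve linear equations, so an error in $\mathbb ES^w$ is a bias in the mean of a linear SDE.
- The product $S^wS^{w'}$ is the sum of $S^{w''}$ over the shuffles $w''$ of $w$ and $w'$.
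- The logarithm of a signature is a Lie series. Conversely, any prescribed Lie terms up to a finite level are those of some piecewise linear curve (Chow's theorem).
- For Brownian motion with $B^0_t=t$, we have $\mathbb ES(B)=\exp\mathcal L$, where $\mathcal L=e_0+\frac12\sum_{i\ge1}e_i^2$.

A driver has *degree* $r$ if $\mathbb ES^w(X)=\mathbb ES^w(B)$ whenever $\|w\|\le r$. Both sides vanish at odd weights, so degree $2\nu$ implies degree $2\nu+1$. For piecewise linear $(A,v)$, these conditions are equations (1.10)–(1.11) of Ninomiya and Ninomiya (2009).

### 2.3 From moments to densities

The usual argument by consistency and stability also applies to densities.

**Proposition 1.** *Let $X$ be a Gaussian driver of degree $2\nu+1$. For every regular model and every multi-index $\alpha$,*
$$\sup_{z,\theta}\big|\partial^\alpha_{z,\theta}\big(p^{X^{(N)}}-p\big)\big|=O(N^{-\nu}).$$
*If $p_0>0$, the log-density and its gradient in $\theta$ converge at the same rate, locally uniformly.*

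*Proof.* Adjoin $t$ and $\theta$ to the state $y$, with fields $\bar f_0=(f_0,1,0)$ and $\bar f_i=(f_i,0,0)$. Put $D_ig=-\nabla\cdot(\bar f_ig)$. Let $\|g\|_k$ be the supremum of the Euclidean norm of the vector of derivatives of $g$ up to order $k$.

The Fokker–Planck operator $L=D_0+\frac12\sum_{i\ge1}D_i^2$ generates a semigroup $P_t$ that is bounded in each of these norms for $t\le1$. This follows from the Feynman–Kac formula and the moment bounds for derivatives of stochastic flows (Kunita, 1990, Chapter 4).

Let $h=1/N$. Let $g_s$ solve $dg_s=\sum_iD_ig_s\,dX^i_s$, $g_0=g$, along one step of $X^{(N)}$, and set $Qg=\mathbb Eg_h$. The two densities are $Q^Np_0$ and $P_h^Np_0$, evaluated at $t=1$.

Along the characteristic ending at a fixed point $y$, the vector of derivatives of $g_s$ solves a linear equation with coefficient $\sum_iM_i(y_s)\,dX^i_s$, where the $M_i$ are bounded and Lipschitz. Its solution matrix satisfies
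$$\Gamma=I+\sum_{i\ge1}M_i(y)X^i_h+O\big(he^{C|\omega|}\big).$$
The sum has mean zero, so $\mathbb E|\Gamma^\top\xi|^2\le1+Ch$ for every unit vector $\xi$. Hence $\|Qg\|_k\le(1+Ch)\|g\|_k$.

Next, iterate the integral equation for $g_s$ until each remaining word has weight at least $2\nu+2$. The remainder has expected norm $O(h^{\nu+1})\|g\|_{k+2\nu+2}$. By the degree assumption, the other terms have expectation $\sum_{j\le\nu}h^jL^jg/j!$. Taylor's formula for $P_h$ then gives
$$\|(Q-P_h)g\|_k\le Ch^{\nu+1}\|g\|_{k+2\nu+2}.$$
The first claim follows from $Q^N-P_h^N=\sum_{j<N}Q^j(Q-P_h)P_h^{N-1-j}$. The second follows because $p$ is continuous and positive when $p_0>0$. ∎

## 3 Forward Clocks

### 3.1 The lower bound

We exhibit a model whose bias is an exact square. The following lemma bounds that square in terms of the rank.

**Lemma 1.** *If $G\subset[0,1]$ has measure $g$ and $v:G\to\mathbb R^n$ is bounded and measurable, then*
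$$\iint_{G\times G}\big(|v(t)-v(s)|^2-|t-s|\big)^2\,ds\,dt\ \ge\ \frac{4g^4}{3\pi^4(n+1)^3}.$$

*Proof.* Consider functions $\phi\in L^2(G)$ with mean zero, extended by zero outside $G$. On this space the kernel $-\frac12|v(t)-v(s)|^2$ has quadratic form $|\int\phi v|^2$, of rank at most $n$. The kernel $-\frac12|t-s|$ has quadratic form
$$\int_0^1\Big(\int_0^t\phi\Big)^2dt\ \ge\ \int_G\Big(\int_0^t\phi\Big)^2dt.$$
The map $t\mapsto|G\cap[0,t]|$ identifies the right side with the same form on $[0,g]$, whose eigenvalues are $(g/j\pi)^2$, $j\ge1$. By the min–max and Eckart–Young theorems, the squared Hilbert–Schmidt distance between the two operators is at least $\sum_{j>n}(g/j\pi)^4$. Multiply by four and compare the sum with an integral. ∎

**Theorem 1.**

*(a) There are a model on $\mathbb R^5$ with $m=1$, smooth compactly supported coefficients and $p_0=\mathcal N(0,I)$, a point $x$, and a constant $c>0$, such that every Gaussian driver of rank $n$ with a forward clock satisfies*
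$$\log p^X(x)-\log p(x)\ge cn^{-3}.$$

*(b) Let $m=2$, and let $\omega^1,\omega^2$ in (1) be independent with any common law having finite second moments. There is a fixed linear combination $F$ of signature coordinates of weight eight such that, for every $v$ and every forward clock,*
$$\mathbb EF(X)-\mathbb EF(B)\ge\frac{2}{3\pi^4(n+1)^3}.$$

*Proof.* We write the proof for the standard clock. For a forward clock, the time integrals below are taken against $dA$. A change of variables then replaces $v$ by its composition with a generalized inverse of $A$, which is still bounded and measurable. Write $X^i_{st}=X^i_t-X^i_s$ and $\gamma(s,t)=\mathbb E(X^1_{st})^2$.

(a) On $\mathbb C^2\times\mathbb R$, with coordinates $(z_1,z_2,y)$, take
$$f_0=\big(-1,\ \tfrac12z_2-1,\ \operatorname{Re}(2z_2-z_1)\big),\qquad f_1=\big(i\sqrt2\,z_1,\ iz_2,\ 0\big).$$
The trajectory that reaches the origin at time one is
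$$z_1(s)=\int_s^1e^{-i\sqrt2X^1_{st}}dt,\qquad z_2(s)=\int_s^1e^{-(t-s)/2-iX^1_{st}}dt,\qquad y(s)=\int_s^1\operatorname{Re}(z_1-2z_2)\,dt.$$
These formulas also hold for Brownian motion. Since $|z_j|\le1$ and $|y|\le3/2$, the trajectory stays inside the ball of radius 3. Multiply both fields by a smooth cutoff equal to one on this ball.

For the moment, choose a smooth positive density $p_0$ that equals $\kappa(4+y)$ on the ball, with $\kappa>0$ small, and equals the standard normal density outside a compact set. On the ball, $\nabla\cdot f_0=1$ and $\nabla\cdot f_1=0$. Liouville's formula gives $p^X(0)=\kappa e^{-1}(4+\mathbb Ey(0))$, where
$$\mathbb Ey(0)=\iint_{s<t}\big(e^{-\gamma(s,t)}-2e^{-(t-s)/2}e^{-\gamma(s,t)/2}\big)\,ds\,dt.$$
For Brownian motion $\gamma(s,t)=|t-s|$. Subtracting, we find
$$p^X(0)-p(0)=\frac{\kappa\varepsilon}{2e},\qquad\varepsilon:=\iint_{[0,1]^2}\big(e^{-\gamma(s,t)/2}-e^{-|t-s|/2}\big)^2ds\,dt.$$
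As $p(0)\le4\kappa/e$, we have $p^X(0)/p(0)\ge1+\varepsilon/8$.

To bound $\varepsilon$ from below, we may assume $\varepsilon\le1/10$. Choose $s_0$ for which the integral in $t$ is at most $\varepsilon$, and let $G=\{t:\gamma(s_0,t)\le4\}$. Outside $G$ the integrand is at least $(e^{-1/2}-e^{-2})^2>1/5$, so $|G|\ge1/2$. On $G\times G$ the triangle inequality gives $\gamma\le16$, and hence
$$\big|e^{-\gamma/2}-e^{-|t-s|/2}\big|\ge\tfrac12e^{-8}\big|\gamma-|t-s|\big|.$$
Lemma 1 now gives $\varepsilon\ge c'n^{-3}$.

Finally, two smooth positive probability densities on $\mathbb R^5$ that agree outside a compact set are related by a diffeomorphism (Moser, 1965). Use one to carry $p_0$ to $\mathcal N(0,I)$, transport the fields, and let $x$ be the image of the origin. Both equations obey the chain rule, and the Jacobian cancels in the ratio $p^X/p$.

(b) Take
$$F(X)=\iint_{s<t}\big((X^1_{st})^2-(t-s)\big)\big((X^2_{st})^2-(t-s)\big)\,ds\,dt.$$
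The shuffle identity expresses $F$ through words of weight eight. Independence gives $\mathbb EF(X)=\iint_{s<t}(\gamma(s,t)-(t-s))^2$ and $\mathbb EF(B)=0$. Apply Lemma 1 with $G=[0,1]$ to $\Sigma^{1/2}v$, where $\Sigma$ is the second moment matrix of $\omega^1$. ∎

### 3.2 A driver of order three

**Theorem 2.** *There is a Gaussian driver with the standard clock, smooth outside a finite set of times, that has degree seven for every $m$. Its repetitions of rank $n$ therefore have error $O(n^{-3})$, in the sense of Proposition 1, for every regular model.*

A word of weight at most six with nonzero expectation contains at most three distinct nonzero letters. We may therefore fix $m=3$ and discard all terms of weight above six.

A *cell* of length $h$ is a Gaussian driver on $[0,h]$ with the standard clock, smooth outside a finite set, whose covariance $K(s,t)=\langle v(s),v(t)\rangle$ satisfies
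$$K(t,t)=K(t,h)=t.$$
This is the normalization used by Predescu (2004). Cells are preserved by Brownian rescaling and by independent concatenation. The semicircle $v(t)=(t,\sqrt{t(1-t)})$ gives a cell of length one. We shall show that the errors of finitely many cells can be made to cancel. The main step is the following lemma.

**Lemma 2.** *Let $\ell$ be a linear functional on tensors of weight at most six. If $\ell(\mathbb ES(X)-\exp\mathcal L)$ is nonnegative for every cell of length one, then it is zero for every such cell.*

*Proof.* **Extension to signed kernels.** Let $K$ be the distribution function of a symmetric finite signed measure $\mu_K$ on $[0,1]^2$. For a word $w$, let $\pi$ range over the partitions of its positions in which every zero is a singleton and every other block is a pair of equal letters. Define
$$\mathcal S^w(K)=\sum_\pi2^{-a(\pi)}\int_{\Delta_\pi}\prod_{\{i,j\}\in\pi}\mu_K(dt_i,dt_j)\prod_{\{i\}\in\pi}dt_i.$$
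Here $a(\pi)$ counts the pairs of adjacent positions, and $\Delta_\pi$ is the set where $t_i<t_j$ whenever $i<j$ lie in different blocks.

For a cell, Wick's formula and the symmetry of $\mu_K$ give $\mathcal S(K)=\mathbb ES(X)$. For $K_B(s,t)=\min(s,t)$, the measure is uniform on the diagonal. Only adjacent pairs then contribute, and $\mathcal S(K_B)=\exp\mathcal L$. Put $F(K)=\ell(\mathcal S(K)-\exp\mathcal L)$. This is a polynomial of degree at most three in $K$.

Write $K_N\Rightarrow K$ if $K_N\to K$ uniformly and
$$|\mu_{K_N}|(I\times[0,1])\le\rho\big(I+[-\eta_N,\eta_N]\big)$$
for all intervals $I$, where $\rho$ is a finite atomless measure and $\eta_N\to0$. This implies $F(K_N)\to F(K)$. Indeed, the product measures above converge weakly and have bounded variation. The indicator of $\Delta_\pi$ is discontinuous only on hyperplanes $t_i=t_j$ with $i,j$ in different blocks. The bound by $\rho$ makes the mass near these hyperplanes uniformly small for large $N$, and for the limit.

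**Perturbations of Brownian motion.** Let $\mathcal V$ be the span of the kernels
$$k=\phi\otimes\psi+\psi\otimes\phi,\tag{2}$$
where $\phi,\psi$ are continuous and piecewise linear with dyadic breakpoints, and vanish outside $(0,b)$ and $(b,1)$ respectively, for some $b$. Every $k\in\mathcal V$ satisfies $k(t,t)=k(t,1)=0$.

Fix $k\in\mathcal V$ and a dyadic grid containing its breakpoints. Let $K_N$ be the covariance of the $N$-fold repetition of the semicircle, with $N$ a large power of two. It dominates, as a quadratic form, the covariance of the linear interpolation of Brownian motion on the fixed grid. The latter is nondegenerate on the piecewise linear functions for that grid that vanish at zero. So $K_N+\epsilon k$ is the covariance of a cell for $|\epsilon|\le\epsilon_0$, with $\epsilon_0>0$ independent of $N$.

The kernel $K_N$ equals $K_B$ outside the $N$ diagonal squares, and $|\mu_{K_N}|$ gives each of these squares mass $C/N$. Hence $K_N+\epsilon k\Rightarrow K_B+\epsilon k$. Writing $F_j$ for the homogeneous part of degree $j$, we obtain
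$$0\le F(K_B+\epsilon k)=\epsilon F_1(k)+\epsilon^2F_2(k)+\epsilon^3F_3(k),\qquad|\epsilon|\le\epsilon_0.\tag{3}$$
Thus $F_1=0$ and $F_2\ge0$ on $\mathcal V$.

We claim that $F_2$ vanishes on each kernel (2). A term of $F_2(k)$ has two pairs carrying $\mu_k$. Since the weight is at most six, it has at most one other block. That block is a zero or a pair carrying $\mu_{K_B}$, so it sits at a single time $t$. Restore the order within each $\mu_k$-pair. Its earlier variable lies in $(0,b)$ and carries $\phi'$, and its later variable lies in $(b,1)$ and carries $\psi'$.

For fixed $t$, one of these two intervals does not contain $t$. If the domain of integration is nonempty, the two variables in that interval are constrained only by their mutual order. They contribute the factor $\frac12(\int\phi')^2=0$ or $\frac12(\int\psi')^2=0$. This proves the claim.

A nonnegative quadratic form that vanishes on a spanning set is zero. So $F_2=0$, and (3) then forces $F_3=0$. Therefore $F$ vanishes on $K_B+\mathcal V$.

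**Return to cells.** Let $K$ belong to a cell of length one. The kernel $k=K-K_B$ vanishes on the diagonal and on the boundary of the square. With $t_i=i/N$, and $\chi_i$ the hat function at $t_i$, set
$$k_N=\sum_{|i-j|\ge2}k(t_i,t_j)\,\chi_i\otimes\chi_j\in\mathcal V.$$
The full bilinear interpolant of $k$ corresponds to averaging $\mu_k$ over grid squares. The nonzero coefficients omitted from it satisfy $2|k(t_i,t_{i+1})|=|\mu_k([t_i,t_{i+1}]^2)|$. It follows that $K_B+k_N\Rightarrow K$, with $\rho$ a multiple of the sum of Lebesgue measure and the marginal of $|\mu_k|$. Hence $F(K)=0$. ∎

*Proof of Theorem 2.* For a cell of length $h$, write
$$\log\mathbb ES(X)=h\mathcal L+R_4+R_6,$$
where $R_j$ has weight $j$. Call $R=(R_4,R_6)$ the *defect*. Rescaling time by $\lambda$ changes it to $\delta_\lambda R=(\lambda^2R_4,\lambda^3R_6)$. For $h=1$, the defect is a linear function of
$$\mathbb ES(X)-\exp\mathcal L=R_4+R_6+\tfrac12(\mathcal LR_4+R_4\mathcal L).$$

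Suppose a linear functional is nonnegative on all defects. Lemma 2, applied to its composition with each $\delta_\lambda$, shows that it vanishes on all defects. By separation, the convex cone generated by the defects equals their linear span $\mathcal E$. We can therefore choose defects $R^1,\dots,R^q$ that span $\mathcal E$ and satisfy $\sum_jc_jR^j=0$ with every $c_j>0$.

The space $\mathcal E$ is invariant under $\delta_\lambda$, and hence under the invertible map $(R_4,R_6)\mapsto(2R_4,3R_6)$. Consequently
$$(\lambda_1,\dots,\lambda_q)\mapsto\sum_jc_j\delta_{\lambda_j}R^j\in\mathcal E$$
has surjective derivative at $(1,\dots,1)$. By the implicit function theorem, it still has a zero when the $c_j$ are replaced by nearby positive rationals. Clearing denominators gives a finite list of cells whose defects sum to zero.

Concatenate independent copies of these cells, first in the order of the list and then in the opposite order. By the symmetric Baker–Campbell–Hausdorff formula, $\log(e^Ye^{Y'}e^Y)-2Y-Y'$ consists of brackets of at least three factors. These have weight at least eight here, because all parts of weight two are multiples of $\mathcal L$. Working outwards from the middle, we see that the defects add, so the concatenation has defect zero. Rescale it to length one. ∎

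## 4 Reversible Clocks

### 4.1 Main result

An ODE solver can follow the drift in either direction, so a clock need not be monotone. This freedom is worth exactly one more order for a repeated step.

**Theorem 3.**

*(a) No piecewise linear Gaussian driver with a forward clock has degree six.*

*(b) If $m\ge5$, every Gaussian driver of rank $n$, with any clock, satisfies*
$$\max_{\|w\|\le10}\big|\mathbb ES^w(X)-\mathbb ES^w(B)\big|\ge cn^{-5}$$
*for an absolute constant $c>0$. In particular, none has degree ten. For the repetitions of a fixed driver $X$, this maximum is at least $c_XN^{-4}$ with $c_X>0$.*

*(c) There is a piecewise linear Gaussian driver that has degree nine for every $m$. Its repetitions of rank $n$ have error $O(n^{-4})$ for every regular model.*

The degree-five solutions of Ninomiya and Ninomiya (2009, Theorem 1.6) include one with two time steps equal to $1/2$. Thus, with any number of pieces and $m\ge5$, their equations are solvable exactly up to degree nine. With nonnegative time steps, they are solvable exactly up to degree five.

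*Proof of (a).* The functional $\int\big((X^1)^4-6A(X^1)^2+3A^2\big)\,dA$ has weight six and expectation $3\int(|v|^2-A)^2\,dA$. Its Brownian expectation is zero. Degree six would therefore force $|v|^2=A$ on a linear piece where $A$ increases. On such a piece $|v|^2$ is either constant or strictly convex, a contradiction. ∎

### 4.2 Invariants of the curve $v$

Let $S_k$ and $T_k$ be the level-$k$ tensors of the signature and log-signature of the deterministic curve $v$. Thus $T_k$ lies in the space $\mathrm{Lie}_k$ of homogeneous Lie elements. Write $u=T_1$, $J=T_2$ and $T=T_3$, so that
$$S_2=J+\tfrac12u\otimes u,\qquad S_3=T+\tfrac12(u\otimes J+J\otimes u)+\tfrac16u^{\otimes3}.$$
We denote the contraction of indices $a$ and $b$ by $\operatorname{tr}_{ab}$.

A *covariant* is a linear combination of expressions built from the $T_k$ by tensor products, permutations of indices and contractions. Its *weight* is the largest sum of levels in any term. An *invariant* is a scalar covariant. The squared norm of a covariant of weight $j$ is an invariant of weight at most $2j$. By the shuffle identity, every covariant of weight $j$ is a linear combination of permuted contractions of single tensors $S_k$ with $k\le j$.

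Let $v_N(t)$ be the projection of $\mathbf 1_{[0,t]}\in L^2[0,1]$ onto step functions of mesh $1/N$. Its driver is the linear interpolation of Brownian motion. The tensor $S_k(v_N)$ is the indicator of $\{t_1<\dots<t_k\}$ averaged over grid cubes, and a contraction is an integral over a repeated variable. So every covariant $\Phi(v_N)$ is uniformly bounded and converges almost everywhere. We call the limit $\Phi^*$ its *Wiener value*. We have $u^*=1$, and
$$(\operatorname{tr}_{ab}S_k)^*=\begin{cases}\frac12S^*_{k-1}\text{ with }u^*\text{ inserted in slot }a,&b=a+1,\\0,&b>a+1.\end{cases}\tag{4}$$

By dominated convergence, a factor in an invariant can be replaced by another with the same Wiener value without changing the Wiener value of the invariant. This requires that no two of the factor's free indices be contracted with each other.

### 4.3 The obstruction at degree ten

The proof is a quantitative form of the trace argument for Jacobson's lemma on nilpotent commutators (Jacobson, 1935).

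*Proof of Theorem 3(b).* Let $\varepsilon$ be the maximum in the statement, and assume $\varepsilon\le1/8$. If a word consists of $j\le5$ distinct nonzero letters, each used twice, its expectation is a single complete contraction of $S_{2j}$. Every complete contraction arises this way. Hence each fixed invariant of weight at most ten is within $O(\varepsilon)$ of its Wiener value. In particular, a fixed covariant of weight at most five with Wiener value zero has norm $O(\sqrt\varepsilon)$.

Put $V=S_2$, viewed as a matrix. Two such covariants are $S_3(\cdot,u,\cdot)-V^2$ and
$$(r,s,t)\mapsto\sum_xV(s,x)S_3(r,x,t)-\sum_x\big(S_3(r,s,x)+S_3(s,r,x)\big)V(x,t).$$
In the first, both terms have Wiener value $(t-s)_+$. In the second, both have Wiener value $(t-\max(r,s))_+$.

Insert $u$ in the slot $r$, and put $W=S_3(u,\cdot,\cdot)$. The invariants $|u|^2$ and $|V|^2$ are bounded, so
$$R:=VW-WV-V^3\quad\text{satisfies}\quad|R|=O(\sqrt\varepsilon).$$

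Since $V+V^\top=u\otimes u$ is nonnegative, $\|(V+\eta)^{-1}\|_{\mathrm{op}}\le1/\eta$ for $\eta>0$. The commutator has trace zero against any function of $V$. Therefore
$$\big|\operatorname{tr}V^3(V+\eta)^{-2}\big|=\big|\operatorname{tr}R(V+\eta)^{-2}\big|\le\sqrt n\,\eta^{-2}|R|.$$
Every eigenvalue $\lambda$ of $V$ has nonnegative real part, so
$$\Big|\lambda-\frac{\lambda^3}{(\lambda+\eta)^2}\Big|=\eta\,\frac{|\lambda|\,|2\lambda+\eta|}{|\lambda+\eta|^2}\le2\eta.$$
Also $\operatorname{tr}V=\mathbb ES^{11}(X)\ge3/8$. Taking $\eta=1/(8n)$ gives $1/8\le64n^{5/2}|R|$, and hence $\varepsilon\ge cn^{-5}$.

For the last assertion, let $R_{2j}$ be the nonzero term of lowest weight in $\log\mathbb ES(X)-\mathcal L$. We have shown that $j\le5$. The error of $X^{(N)}$ at weight $2j$ is $N^{1-j}R_{2j}$. ∎

### 4.4 A driver of order four

*Proof of Theorem 3(c).* We construct finite-dimensional Lie tensors $T_1,\dots,T_8$ for which every invariant of weight at most eight has its Wiener value. Chow's theorem then supplies a piecewise linear curve $v$, and we take the clock
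$$A(t)=\langle v(t),u\rangle.$$
With this clock, Wick's formula makes $\mathbb ES^w(X)$ an invariant of weight $\|w\|$. For $v_N$ this clock is standard, so the Wiener value of that invariant is $\mathbb ES^w(B)$. Thus $X$ has degree eight, and hence nine.

We enlarge the ambient space as we go. A tensor is *fresh* if it is supported on a new orthogonal summand. Recall that $\mathrm{Lie}_3$ is the irreducible $GL$-module of shape $(2,1)$, and that $\mathrm{Lie}_4$ is the sum of those of shapes $(3,1)$ and $(2,1,1)$ (Reutenauer, 1993, Chapter 8). Each of these three modules contains a nonzero fresh tensor all of whose traces vanish. To find one, take the real or imaginary part of a nonzero tensor of that type over a three-dimensional isotropic subspace of $\mathbb C^6$.

Let $\Lambda$ denote the orthogonal projection onto $\mathrm{Lie}_k$. It is a combination of permutations of indices, with coefficients independent of the dimension.

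**Step 1: $u$ and $J$.** Take $u=u^*\in L^2[0,1]$. The invariants of weight at most eight in $u,J$ are polynomials in $|u|^2$ and
$$|Ju|^2,\qquad\operatorname{tr}J^2,\qquad\operatorname{tr}J^4.$$
For $J^*(s,t)=\frac12\operatorname{sgn}(t-s)$, these three numbers are $\frac1{12}$, $-\frac14$ and $\frac1{48}$.

On skew Hilbert–Schmidt operators, their gradients at $J^*$ are nonzero multiples of $u\wedge J^*u$, $J^*$ and $(J^*)^3$. These are linearly independent, since the first has rank two and $J^*$ has infinitely many distinct eigenvalues. The differential is therefore invertible on the span of three finite-rank directions. Truncate $J^*$, and correct in these directions by the implicit function theorem. This gives finite-rank $J$, arbitrarily close to $J^*$, with all three values exact. Restrict to a finite-dimensional space containing $u$ and the range of $J$.

**Step 2: $T$.** The space $\mathrm{Lie}_3$ consists of the tensors that are symmetric in the outer indices and have zero cyclic sum. We have
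$$T^*(r,s,t)=\tfrac12\mathbf 1\{s\text{ lies between }r\text{ and }t\}-\tfrac16.$$
By this formula and (4), the following relations hold for Wiener values, and we impose them on $T$:
$$T(\cdot,u,\cdot)=M:=J^2+\tfrac1{12}u\otimes u,\qquad\operatorname{tr}_{13}T=-\tfrac16u.\tag{5}$$
Under (5), every invariant of weight at most eight in $u,J,T$ reduces to those of Step 1 and the four numbers
$$\langle T,u\otimes J\rangle,\qquad|T(u,\cdot,\cdot)|^2,\qquad\langle T,Ju\otimes J\rangle,\qquad|T|^2.\tag{6}$$

To check this, first replace every trace of $T$ by the corresponding multiple of $u$. Apart from scalar factors, two cases remain.

- A single $T$ is paired with a permutation of $u^{\otimes3}$, $u\otimes u\otimes Ju$, $u\otimes J^2$, $u\otimes J$ or $Ju\otimes J$. The first three pairings are determined by $M$. The last two give multiples of numbers in (6).
- Two copies of $T$ share at least two indices. Three shared indices give a multiple of $|T|^2$. Two shared indices give a symmetric matrix, because $T(y,x,z)=-T(x,y,z)-T(x,z,y)$ lets us move each free index to the first slot. Its pairing with $J$ vanishes. Its pairing with $u\otimes u$ is determined by $|T(u,\cdot,\cdot)|^2$ and $|M|^2$, since the symmetric part of $T(u,\cdot,\cdot)$ is $-M/2$.

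The same reductions apply to Wiener values.

Step 1 gives $M(u,u)=0$ and $\operatorname{tr}M=-1/6$. Let a circle denote restriction to $u^\perp$. The solutions of the first equation in (5) are freely parametrized by the skew part $\Omega$ of $T(u,\cdot,\cdot)^\circ$ and by $T^\circ\in\mathrm{Lie}_3(u^\perp)$. The second equation becomes
$$\operatorname{tr}_{13}T^\circ=2Mu.\tag{7}$$
Put $Y=\Lambda(Ju\otimes J^\circ)$. Up to added continuous functions of $J$, the numbers (6) are
$$\langle\Omega,J^\circ\rangle,\qquad|\Omega|^2,\qquad\langle T^\circ,Y\rangle,\qquad|T^\circ|^2+2|\Omega|^2.$$
So we must prescribe one inner product and one norm for each of $\Omega$ and $T^\circ$.

At the Wiener values, both Cauchy–Schwarz inequalities are strict. Indeed, across $\{s=t\}$ the functions $J^\circ(s,t)$ and $\Omega(s,t)$ jump by $1$ and $s-\frac12$. The functions $Y(r,s,t)$ and $T^\circ(r,s,t)$ jump by $\frac12(\frac12-r)$ and $\mathbf 1\{r<s\}-s$. Each pair is therefore linearly independent. Fix $J$ close enough to $J^*$ that the multiples of $J^\circ$ and $Y$ with the required inner products have norms strictly below those required.

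Complete $\Omega$ by adding a fresh skew form of the missing norm. For $T^\circ$, let $z$ be the vector still missing from (7), and add
$$\frac1N\sum_{j=1}^N\Big(\xi_j\otimes z\otimes\xi_j-\tfrac12z\otimes\xi_j\otimes\xi_j-\tfrac12\xi_j\otimes\xi_j\otimes z\Big),$$
where the $\xi_j$ are fresh orthonormal vectors. This Lie tensor has $\operatorname{tr}_{13}=z$, is orthogonal to $Y$, and has norm $O(N^{-1/2})$. For large $N$ the total norm is still too small, and a fresh traceless element of $\mathrm{Lie}_3$ supplies the rest.

**Step 3: $T_4$.** The tensor $S_4-T_4$ is a polynomial in $u,J,T$. In the identity
$$\operatorname{tr}_{ab}T_4=\operatorname{tr}_{ab}S_4-\operatorname{tr}_{ab}(S_4-T_4),$$
replace the first term on the right according to (4). This gives a covariant $\beta_{ab}$ of weight four in $u,J,T$, with the same Wiener value as $\operatorname{tr}_{ab}T_4$. Their traces also have the same Wiener value: the replaced term and its replacement both give $1/8$ for $ab=12,34$, and zero otherwise.

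Let $\mathcal P$ be the span of the permutations of $u^{\otimes4}$, $u\otimes u\otimes J$, $J\otimes J$ and $u\otimes T$. It suffices to arrange that

- (i) $\operatorname{tr}_{ab}T_4=\beta_{ab}$ for all six pairs;
- (ii) the inner products of $T_4$ with $\mathcal P$ have their Wiener values;
- (iii) the two irreducible components of $T_4$ have their Wiener norms.

Condition (i) handles every invariant containing a trace of $T_4$. By Schur's lemma, (iii) determines the inner products of $T_4$ with its own permutations.

Neither component of $T_4^*$ lies in $\mathcal P^*$. To see this, note that the 24 permutations of $S_4^*$ are linearly independent, while $\dim\mathcal P^*\le1+6+3+8=18$. The permutations of each component span at most three dimensions, so both components are needed.

Choose a covariant $\Pi=\Lambda\Pi$ in $\mathcal P$ whose Wiener value is the orthogonal projection of $T_4^*$ onto $\mathcal P^*$. This is possible because $\mathcal P^*$ is invariant under permutations. By Step 2, $\Pi$ satisfies (ii), and both its components have norms strictly below those in (iii).

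Put $\zeta_{ab}=\beta_{ab}-\operatorname{tr}_{ab}\Pi$. By Step 2, $\operatorname{tr}\zeta_{ab}=\operatorname{tr}\zeta_{cd}$ for complementary pairs $ab,cd$. Permutations act on six-tuples of traces by relabeling and transposition, and so does $\Lambda$. The quantity $|\Lambda\zeta-\zeta|^2$ is an invariant of weight at most eight in $u,J,T$, with Wiener value zero. Hence $\Lambda\zeta=\zeta$.

For each pair $ab$, take a separate fresh space of dimension $N$. Let $\iota_{ab}$ be $1/N$ times its identity, placed in slots $a,b$. Set
$$\Theta=\sum_{ab}\iota_{ab}\otimes\zeta_{ab}-\sum_{\{ab,cd\}}(\operatorname{tr}\zeta_{ab})\,\iota_{ab}\otimes\iota_{cd},$$
where the second sum runs over the three splittings into complementary pairs. Contractions between different summands of the ambient space vanish, so $\operatorname{tr}_{ab}\Theta=\zeta_{ab}$. Since $\Lambda\zeta=\zeta$, the same holds for $\Lambda\Theta$.

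Moreover, $\Lambda\Theta$ is orthogonal to $\mathcal P$ and has norm $O(N^{-1/2})$. For large $N$, the tensor $\Pi+\Lambda\Theta$ therefore satisfies (i) and (ii), and both norms are still too small. Add a fresh traceless tensor in each component to obtain (iii).

**Step 4: $T_5,\dots,T_8$.** Add four unused dimensions. An invariant of weight at most eight contains at most one factor $T_k$ with $k\ge5$ in each term. The invariants linear in $T_k$ have the form $\langle T_k,\Psi\rangle$, with
$$\Psi=\sum_\pi I_\pi\otimes\Phi_\pi.$$
Here $\pi$ ranges over partial pairings of the $k$ slots, $I_\pi$ places an identity on each pair, and each $\Phi_\pi$ is a covariant of weight at most three. The tensor $\Lambda\Psi$ has the same form, with coefficients $\Phi'_\pi$.

Suppose that $\Lambda\Psi=0$ for our tensors $u,J,T$. Then every $\Phi'_\pi$ vanishes. Otherwise, choose $\pi$ maximal with $\Phi'_\pi\ne0$, and insert a different unused basis vector twice into each of its pairs. The result is $\Phi'_\pi$, a contradiction.

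By Step 2, each $|\Phi'_\pi|^2$ then has Wiener value zero, and therefore so does $\langle T_k,\Psi\rangle=\langle T_k,\Lambda\Psi\rangle$. Thus $\Lambda\Psi\mapsto\langle T_k,\Psi\rangle^*$ is a well-defined linear functional on a subspace of $\mathrm{Lie}_k$. Choose $T_k\in\mathrm{Lie}_k$ to represent it. Every invariant of weight at most eight now has its Wiener value. ∎

## 5 Conclusion

For regular models, changing only the Gaussian expansion in a stochastic normalizing flow reduces the density bias to $O(n^{-3})$, and no expansion with a forward clock improves this exponent. With negative time steps, a repeated Gaussian step reaches order four, which is the maximum when $m\ge5$.

Several questions remain. We have not computed the drivers of Theorems 2 and 3 or bounded their rank, so we make no claim about their performance for small $n$. For reversible clocks and expansions that are not repetitions, Theorem 3 places the best exponent for the signature error between four and five. It also leaves degree ten open when $m\le4$.
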